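# Dimension-Free Score Guarantees for Greedy Search in Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we bound the gap between the score reached by Greedy Equivalence Search (GES) and the score of any other Gaussian model, for penalized-likelihood criteria such as BIC. The bound holds for every dataset and any number of variables. It assumes no generative model, and hence no faithfulness. In particular, fix $\varepsilon>0$ and standardize the variables. Once the penalty per edge and per record is below a threshold that depends on $\varepsilon$ alone, the penalized log-likelihood of the GES solution is at most $\varepsilon\|\Theta\|_1$ per record below the log-likelihood of any Gaussian model with precision matrix $\Theta$. Against a DAG whose families are bounded away from collinearity, this loss is $O(\varepsilon)$ per edge of that DAG. Our threshold is doubly exponentially small in general, and we obtain a polynomial rate under eigenvalue and sparsity bounds. Finally, we consider $m$ samples of $n$ variables from a Gaussian whose standardized precision matrix, hidden variables included, has $\ell_1$ norm $O(n)$. With a suitable penalty and parent limit, GES has Kullback–Leibler error $o(n)$ whenever $m/\log n\to\infty$, and no method achieves this with $O(\log n)$ samples.

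## 1. Introduction

Chickering (2002) proved a conjecture of Meek (1997), and with it the large-sample optimality of GES: if the generative distribution has a perfect map in a DAG, then with enough data a two-phase greedy search finds that DAG's equivalence class. He then asked what happens in practice. Suppose that there may be no perfect map, and that there may be too little data for the asymptotic theory. Is the score of the greedy solution still close to the global maximum? He saw little hope of an answer short of exhaustive enumeration, and compared several greedy algorithms experimentally instead.

Later guarantees for GES either take the large-sample limit in a fixed domain (Chickering and Meek, 2002; Aragam, 2024), or assume strong faithfulness together with a bound on the graphs that the search produces (Nandy, Hauser and Maathuis, 2018). Strong faithfulness is restrictive (Uhler, Raskutti, Bühlmann and Yu, 2013), and with finite data GES often misses the global maximum (Nazaret and Blei, 2024). We know of no earlier bound on the size of this miss that holds for arbitrary data and is uniform in the number of variables.

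In this paper, we give such a bound for Gaussian penalized-likelihood scores. For BIC, one consequence reads as follows. For every $\varepsilon>0$ there is an $m_0$ such that, for every dataset with $m\ge m_0$ records on any number of variables, and for every DAG $\mathcal G$,

$$\mathrm{BIC}(\mathcal G)-\mathrm{BIC}(\text{GES solution})\;\le\;\varepsilon\, m\,\frac{|\mathcal G|}{\gamma(\mathcal G)}.$$

Here $|\mathcal G|$ is the number of edges, and $\gamma(\mathcal G)$ is the smallest eigenvalue of the sample correlation matrix of a node and its parents in $\mathcal G$. For comparison, one edge with partial correlation $\rho$ is worth at least $m\rho^2/2$ in log-likelihood. The full result also allows undirected, cyclic and hidden-variable competitors, and it applies to ordinary steepest-ascent search over DAGs.

The difficulty is that $m_0$ may not depend on the number $n$ of variables. A local maximum declines up to $\binom n2$ edges, and adding up their individual values gives nothing useful when $n$ is large. Moreover, the search commits to edge directions that may be the opposite of those in $\mathcal G$, and an exact representation of $\mathcal G$ in the wrong ordering can be dense. We show that in *every* ordering, the failure of single-edge additions already certifies a nearly optimal likelihood.

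The uniformity in $n$ has a statistical consequence. Over a large class of Gaussian distributions, which may be unfaithful and may have linearly many hidden variables, GES with a parent limit learns the distribution to vanishing error per variable as soon as $m/\log n\to\infty$. No estimator does so with $m=O(\log n)$. These results concern scores and distributions. They do not assert that GES recovers the generative structure.

The rest of the paper proceeds as follows. In Section 2, we fix notation and review related work. In Section 3, we state the inequality on which the paper rests and explain the idea of its proof. In Section 4, we derive the guarantee for greedy search and show why it takes the form that it does. In Section 5, we give faster rates for well-conditioned problems. In Section 6, we treat sampled data, and in Section 7 we conclude. The longer proofs are in the appendices.

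## 2. Background and Notation

We write $\|x\|$ for the Euclidean norm of a vector and $\|A\|$ for the operator norm of a matrix. For both vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries, and $\|\cdot\|_{\max}$ is the largest of them. The matrix $\operatorname{abs}(A)$ has entries $|A_{ij}|$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Logarithms are natural.

### 2.1 Gaussian Models and Scores

A dataset has $m$ records on $n$ variables. We represent it by its columns $x_1,\dots,x_n$, centered if desired, and scaled to unit length. Their Gram matrix $\Sigma$ is the sample correlation matrix. It may be singular.

For a positive definite matrix $\Theta$, let $p_\Theta$ be the zero-mean Gaussian with precision matrix $\Theta$. The *gain* of $\Theta$ is

$$g(\Theta)=\log\det\Theta+n-\operatorname{tr}(\Sigma\Theta).$$

This is $2/m$ times the log-likelihood ratio of $p_\Theta$ to the independence model on the standardized data. We also allow $\Theta$ to be indexed by a subset $\mathbf U$ of the variables, the others being modeled as independent. In that case $n$ and $\Sigma$ are replaced by $|\mathbf U|$ and $\Sigma_{\mathbf{UU}}$.

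For a DAG $\mathcal G$, the *residual* of node $i$ is $x_i$ minus its orthogonal projection on the span of its parents $\mathbf{Pa}_i$. Let $v_i\le1$ be the squared length of this residual. The gain and the score of $\mathcal G$ are

$$g(\mathcal G)=-\sum_i\log v_i,\qquad S_\lambda(\mathcal G)=g(\mathcal G)-\lambda|\mathcal G|,$$

where $\lambda>0$ is the penalty. If a residual vanishes, both are $+\infty$. Up to an additive constant, BIC is $(m/2)S_\lambda$ with $\lambda=(\log m)/m$.

When the gain is finite, write the unit-length residual of node $i$ as $\sum_j b_{ij}x_j$, where the vector $b_i$ is supported on the *family* $\{i\}\cup\mathbf{Pa}_i$ and $b_{ii}=v_i^{-1/2}$. The fitted precision matrix is $\Theta_{\mathcal G}=\sum_i b_ib_i^{\top}$. We have $b_i^\top\Sigma b_i=1$ and $g(\Theta_{\mathcal G})=g(\mathcal G)$.

### 2.2 Greedy Search

GES starts from the empty DAG. Its first phase repeatedly moves to the best equivalence class obtainable by adding one edge to a member of the current class, as long as this raises the score. Its second phase does the same with deletions.

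We allow the search to be confined to DAGs with at most $d$ parents per node. **Throughout, the parent limit satisfies $d\ge1/\lambda$, and $d=\infty$ is permitted.** An *addition* inserts one edge while preserving acyclicity and the limit. We need only the following properties of the search.

**Definition 1 (Greedy Search)** *A search over DAGs within the parent limit is* greedy *if it starts from the empty DAG and never lowers $S_\lambda$, and if, until it first reaches a DAG that no addition improves, it keeps making moves that (1) increase the number of edges by at most one and (2) raise the score at least as much as the best addition would.*

Equivalent DAGs are connected by covered edge reversals (Chickering, 1995), so they have the same score and the same maximum number of parents. Representing each visited class by any of its members, we see that GES is greedy. So are the algorithms that Chickering (2002) calls GES\*, OPS and D-space search, when started from the empty DAG. We write $\widehat{\mathcal H}$ for the output of a greedy search. Note that $S_\lambda(\widehat{\mathcal H})\ge0$.

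### 2.3 Related Work

Maximizing a Bayesian-network score is NP-hard in general (Chickering, 1996). For arbitrary local scores, Ziegler (2008) gives approximation ratios that deteriorate with the number of parents, and without a parent bound no ratio $n^{1-c}$ with $c>0$ is achievable in polynomial time unless P = NP (Harviainen, Sommer and Sorge, 2026). Van de Geer and Bühlmann (2013) analyze the Gaussian penalized likelihood without faithfulness, but their results concern its global maximizer.

We borrow several ideas. Greedy regression of a single response is known to compete with linear predictors of small $\ell_1$ norm (Barron, Cohen, Dahmen and DeVore, 2008) and, under eigenvalue bounds, to approximate the best subset (Das and Kempe, 2011). Eigenmann, Nandy and Maathuis (2017) exploit the way the path of GES depends on the penalty. Polynomial approximation of inverses and Cholesky factors goes back to Demko, Moss and Smith (1984) and Benzi and Tůma (2000).

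Our main inequality can be viewed as a finite analogue of Szegő's prediction theorem. Its use of orthogonal innovations follows Helson and Lowdenslager (1958), whose theory Arveson (1967) extended to operator algebras. We use no results from that theory.

## 3. An Inequality for Nearly Triangular Systems

In this section, we state the main technical result and describe how it is proved. The proof itself is in Appendix A.

Suppose that each $u_i$ is a unit vector orthogonal to $x_1,\dots,x_{i-1}$. Then $u_i$ is a *witness* that $x_i$ has distance at least $|\langle u_i,x_i\rangle|$ from the span of its predecessors. It follows that

$$\sum_i\log\langle u_i,x_i\rangle^2\le\log\det\Sigma\le-g(\Theta)\quad\text{for every }\Theta.$$

If the orthogonality is only approximate, the first inequality can fail completely, since a huge number of nearly orthogonal vectors can be linearly dependent. The comparison between the two outer terms survives.

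**Theorem 2** *For every $\varepsilon\in(0,1]$ there is an $\alpha>0$, with $\log\log(1/\alpha)=O(\varepsilon^{-1}\log(2/\varepsilon))$, for which the following holds. Let $n$ be arbitrary, let $x_1,\dots,x_n$ be unit vectors, and let $u_1,\dots,u_n$ be vectors of length at most one with $|\langle u_i,x_j\rangle|\le\alpha$ whenever $j<i$. Then for every positive definite $\Theta$,*

$$\sum_{i=1}^n\log\bigl(\langle u_i,x_i\rangle^2+\varepsilon\bigr)\;\le\;-g(\Theta)+4\varepsilon\|\Theta\|_1+3\varepsilon n .$$

A natural first attempt is to write $\Theta=B^\top B$ with $B$ lower triangular, and to test the $i$th row of $B$ against $u_i$. This incurs an error of order $\alpha\|B\|_1$, and $\|B\|_1$ can be far larger than $\|\Theta\|_1$. After a small change to the diagonal of $\Theta$, however, each row of $B$ is a rapidly converging series. Truncating the series gives a triangular matrix $P$ of controlled $\ell_1$ norm.

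The hard part is to pay for the truncation. The rows of $B-P$ are small in Euclidean norm, but $\Sigma$ can have eigenvalues of order $n$, so their effect on the likelihood need not be small. We therefore charge the error to the witnesses instead of to the data. This works if the witnesses are nearly orthogonal *to one another*. The given witnesses need not be, so we construct new ones. We solve an $\ell_1$-penalized regression for each variable at many penalty levels, and select a level at which halving the penalty achieves almost nothing. The residuals at that level have the required property.

## 4. The Near-Optimality of Greedy Search

In Section 4.1, we show that greedy search produces witnesses. In Section 4.2, we combine them with Theorem 2, and in Section 4.3 we discuss the result.

### 4.1 Stable DAGs

A DAG is *$\Lambda$-stable* if its gain is finite and no addition increases the gain by more than $\Lambda$. A node is *full* if it has $d$ parents. Because $d\ge1/\lambda$, a DAG $\mathcal H$ has at most $\lambda|\mathcal H|$ full nodes.

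We will examine an early state of the search, at which the penalty paid is still a small fraction of the gain.

**Lemma 3** *Let $\Lambda>\lambda$, and suppose that a greedy search ends with a finite score. Then it visits a $\Lambda$-stable DAG $\mathcal H$ with the following property. For all $b\ge0$ and all real $V$ such that $g(\mathcal H)+b\lambda|\mathcal H|\ge V$,*

$$S_\lambda(\widehat{\mathcal H})\ge V-(1+b)\frac{\lambda}{\Lambda}\max(V,0).$$

**Proof:** A DAG that no addition improves is $\Lambda$-stable. Let $\mathcal H$ be the first $\Lambda$-stable DAG visited. Each earlier move raised the score by more than $\Lambda-\lambda$ and added at most one edge. Hence $S_\lambda(\mathcal H)\ge(\Lambda-\lambda)|\mathcal H|$, that is, $|\mathcal H|\le g(\mathcal H)/\Lambda$.

With $\theta=\lambda/\Lambda$, this gives $S_\lambda(\widehat{\mathcal H})\ge S_\lambda(\mathcal H)\ge(1-\theta)g(\mathcal H)$ and $(1+b\theta)g(\mathcal H)\ge V$. For $V\ge0$ the claim follows from $(1-\theta)/(1+b\theta)\ge1-(1+b)\theta$. For $V<0$ it follows from $S_\lambda(\widehat{\mathcal H})\ge0$. □

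**Lemma 4** *Let $\mathcal H$ be $\Lambda$-stable, with its nodes numbered in a topological order. Let $u_i$ be the unit-length residual of a node $i$ that is not full. Then $\langle u_i,x_i\rangle=\sqrt{v_i}$, and $|\langle u_i,x_j\rangle|\le\sqrt\Lambda$ for all $j<i$.*

**Proof:** The residual is orthogonal to the parents of $i$. This gives the first claim, and the second when $j$ is a parent. Otherwise $j\to i$ is an addition. After it, the squared residual of $i$ is at most

$$\min_t\|\sqrt{v_i}\,u_i-tx_j\|^2=v_i\bigl(1-\langle u_i,x_j\rangle^2\bigr).$$

The gain therefore rises by at least $\langle u_i,x_j\rangle^2$, which must be at most $\Lambda$. □

### 4.2 A Guarantee for Every Dataset

We now state the main result of the paper.

**Theorem 5** *For every $\varepsilon\in(0,1]$ there is a $\lambda_0(\varepsilon)>0$, with $\log\log(1/\lambda_0)=O(\varepsilon^{-1}\log(2/\varepsilon))$, for which the following holds. Let $\lambda\le\lambda_0(\varepsilon)$. On every dataset, with any number of variables, the output of any greedy search satisfies*

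$$S_\lambda(\widehat{\mathcal H})\;\ge\;g(\Theta)-\varepsilon\|\Theta\|_1$$

*for every positive definite $\Theta$ on any subset $\mathbf U$ of the variables.*

**Proof:** Let $\varepsilon'=\varepsilon/14$, and let $\alpha$ be given by Theorem 2 for $\varepsilon'$. Set $\Lambda=\alpha^2$ and $\lambda_0=\varepsilon'^2\Lambda$. We may assume that $S_\lambda(\widehat{\mathcal H})$ is finite and that $g(\Theta)>0$. By the inequality of arithmetic and geometric means,

$$0<g(\Theta)\le|\mathbf U|+|\mathbf U|\log\frac{\operatorname{tr}\Theta}{|\mathbf U|}\le\operatorname{tr}\Theta .$$

Thus $g(\Theta)\le\|\Theta\|_1$ and $|\mathbf U|\le e\operatorname{tr}\Theta\le3\|\Theta\|_1$.

Take $\mathcal H$ from Lemma 3. Define $u_i$ by Lemma 4 for the nodes that are not full, and set $u_i=0$ for the full nodes. We have $\log v_i\le\log(\langle u_i,x_i\rangle^2+\varepsilon')$ for the former. For the latter, the same holds after adding $b=\log(1/\varepsilon')$ to the right side. Nodes outside $\mathbf U$ have $\log v_i\le0$. Applying Theorem 2 to the nodes of $\mathbf U$, we obtain

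$$g(\mathcal H)+b\lambda|\mathcal H|\;\ge\;g(\Theta)-4\varepsilon'\|\Theta\|_1-3\varepsilon'|\mathbf U|\;\ge\;g(\Theta)-13\varepsilon'\|\Theta\|_1 .$$

Call the right side $V$. Then $V\le\|\Theta\|_1$ and $(1+b)\lambda/\Lambda\le(1+b)\varepsilon'^2\le\varepsilon'$, so Lemma 3 completes the proof. □

The maximum of $g(\Theta)-\varepsilon\|\Theta\|_1$ over $\Theta$ is the optimal value of the graphical lasso (Banerjee, El Ghaoui and d'Aspremont, 2008). Theorem 5 thus places the result of a discrete local search above the global optimum of a convex problem.

To compare with DAGs, let $\gamma(\mathcal G)$ be the smallest eigenvalue of any principal submatrix of $\Sigma$ indexed by a family of $\mathcal G$.

**Corollary 6** *Let $\lambda\le\lambda_0(\varepsilon)$. On every dataset, and for every DAG $\mathcal G$ with $\gamma(\mathcal G)>0$,*

$$S_\lambda(\widehat{\mathcal H})\ge g(\mathcal G)-\frac{3\varepsilon}{\gamma(\mathcal G)}|\mathcal G| .$$

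*In particular, if $\Sigma\succeq\gamma I$ with $\gamma>0$, then $S_\lambda(\widehat{\mathcal H})\ge\max_{\mathcal G}S_{3\varepsilon/\gamma}(\mathcal G)$, where the maximum is over all DAGs.*

**Proof:** The claim is trivial for the empty DAG. Otherwise let $\mathbf U$ be the set of non-isolated nodes, so that $|\mathbf U|\le2|\mathcal G|$. Let $\Theta=\sum_{i\in\mathbf U}b_ib_i^\top$, indexed by $\mathbf U$. Then $g(\Theta)=g(\mathcal G)$. From $b_i^\top\Sigma b_i=1$ we get $\|b_i\|^2\le1/\gamma(\mathcal G)$, and so

$$\|\Theta\|_1\le\sum_{i\in\mathbf U}\|b_i\|_1^2\le\sum_{i\in\mathbf U}\frac{|\mathbf{Pa}_i|+1}{\gamma(\mathcal G)}\le\frac{3|\mathcal G|}{\gamma(\mathcal G)} .$$

Now apply Theorem 5. □

In words, greedy search with a small penalty scores at least as well as exhaustive search with a larger one. For fixed $\gamma$ the two penalties tend to zero together, at a rate that does not involve the number of variables.

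### 4.3 Discussion

The competitor in Theorem 5 may have hidden variables. Let $\Omega$ be a precision matrix on the observed set $\mathbf O$ and $q$ further variables. The marginal precision matrix $\Theta$ is $\Omega_{\mathbf{OO}}$ minus a sum of $q$ matrices $ff^\top\preceq\Omega_{\mathbf{OO}}$. Testing this inequality on the sign vector of $f$ gives $\|f\|_1^2\le\|\Omega_{\mathbf{OO}}\|_1$. Hence $\|\Theta\|_1\le(q+1)\|\Omega_{\mathbf{OO}}\|_1$.

Neither the dependence on $\gamma$ nor the change of penalty can be dropped from Corollary 6. Let $k\ge8$ be a power of two, let $F$ be a $k\times k$ Hadamard matrix, and consider $n=2k$ variables with

$$\Sigma=\begin{pmatrix}I&\rho F\\ \rho F^\top&I\end{pmatrix}.$$

The eigenvalues are $1\pm\rho\sqrt k$. If $\lambda\ge-\log(1-\rho^2)$, then GES returns the empty DAG, with score zero. The DAG $\mathcal G$ with all $k^2$ edges from the first block to the second has gain $-k\log(1-k\rho^2)$. Two choices of parameters are of interest.

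1. Fix $\lambda=-\log(1-1/k)$ and let $\rho^2\uparrow1/k$. Then $g(\mathcal G)\to\infty$ while $|\mathcal G|$ stays fixed. So no bound can ignore collinearity.
2. Take $\rho^2=1/(4k)$ and $\lambda=1/(4k-1)$. The eigenvalues are $1/2$ and $3/2$, yet $S_\lambda(\mathcal G)\ge k(\log\frac43-\frac8{31})>n/70$. So at equal penalties, however small, the gap per variable need not vanish when the best DAG has many weak edges.

There is also no analogue for multinomial BIC. If the data consist of independent triples of bits, each obeying a noisy parity constraint, then the variables are pairwise independent and the search never starts. A DAG with two edges per triple gains a constant per edge and per record.

Finally, the proofs are unchanged if additions must respect a fixed ordering of the variables. It follows that *every* ordering admits a DAG that satisfies Corollary 6. A nearly optimal score in this sense is therefore no evidence that the edges point the right way. Chickering (2002) found, with discrete data, that algorithms which differed markedly in recovering structure reached almost the same scores on real datasets. Our results give a Gaussian counterpart of that observation.

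## 5. Faster Rates for Well-Conditioned Problems

The threshold in Theorem 5 is extremely small. In this section, we show that eigenvalue bounds give much better dependence on the penalty. The proofs are in Appendix B.

**Theorem 7** *Let $\kappa,k\ge1$ and $0<\lambda\le1$. Suppose that $\|\Sigma-\Sigma_0\|_{\max}\le\sqrt\lambda$ for some symmetric $\Sigma_0$ with $\|\Sigma_0\|\le\kappa$. Let $\Theta$ be an $n\times n$ precision matrix with eigenvalues in $[1/\kappa,\kappa]$ and $\|\operatorname{abs}(\Theta)\|\le k\kappa$. Then every greedy search satisfies*

$$S_\lambda(\widehat{\mathcal H})\ge g(\Theta)-20\kappa^5\lambda^{c}\,n,\qquad c=\frac1{8\kappa^2\log(k+2)} .$$

The matrix $\Sigma_0$ lets the theorem apply when $n$ far exceeds $m$. Given the eigenvalue bounds, the condition on $\operatorname{abs}(\Theta)$ holds for any DAG model with fewer than $k$ parents per node, however many children a node has. Indeed, if $\Theta=B^\top B$ and each row of $B$ has at most $k$ nonzero entries, then for every vector $y$,

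$$\|\operatorname{abs}(B)y\|^2\le k\sum_j\Theta_{jj}y_j^2\le k\kappa\|y\|^2 .$$

If a constant fraction of the optimal score suffices, the penalty need only change by a constant factor.

**Proposition 8** *Suppose that $\gamma I\preceq\Sigma\preceq MI$ with $\gamma>0$, and that there is no parent limit. For every $\lambda>0$, every greedy search satisfies*

$$S_\lambda(\widehat{\mathcal H})\ge\frac{\gamma^2}{4M}\,\max_{\mathcal G}S_{8\lambda/\gamma^2}(\mathcal G).$$

## 6. Results for Sampled Data

We now suppose that the records are iid samples from a nonsingular zero-mean Gaussian $p$ on $n\ge2$ variables, and we do not center the data. The search is invariant to scaling, so we take $p$ to have unit variances. We use the parent limit $d=\lceil1/\lambda\rceil$. Let $\hat p$ be the maximum-likelihood distribution for $\widehat{\mathcal H}$, and define

$$\mathrm{Err}=\max\Bigl\{\,2\,\mathrm{KL}(p\,\|\,\hat p),\ \ \max_{\mathcal G}S_\lambda(\mathcal G)-S_\lambda(\widehat{\mathcal H})\Bigr\},$$

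where $\mathcal G$ ranges over all DAGs within the limit. The second term is the gap that Chickering asked about, with the same data and the same penalty on both sides. The proofs for this section are in Appendix C.

**Theorem 9** *Let $\lambda\le\lambda_0(\varepsilon)$, and suppose that $\delta=8\sqrt{(d+1)(\log n)/m}$ is at most $1/2$. With probability at least $1-2n^{-d-1}$, every greedy search satisfies*

$$\mathrm{Err}\le\inf_\Theta\bigl\{2\,\mathrm{KL}(p\,\|\,p_\Theta)+(2\varepsilon+\delta)\|\Theta\|_1\bigr\}+2\delta n .$$

Let $\mathcal P_K$ be the class of marginals, on $n$ observed variables, of zero-mean Gaussians that have unit variances and a precision matrix $\Omega$ with $\|\Omega\|_1\le Kn$. For a suitable constant $K$, it includes all standardized linear networks with $O(n)$ hidden variables, boundedly many parents per node, bounded coefficients, and noise variances bounded away from zero. Membership requires neither faithfulness nor any bound on eigenvalues.

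**Corollary 10** *Suppose that $m/\log n\to\infty$, and let $\lambda=28\sqrt{(\log n)/m}$. For every greedy search, the following hold with probability tending to one.*

1. *For each fixed $K$, $\mathrm{Err}/n\to0$ uniformly over $p\in\mathcal P_K$.*
2. *If $p$ factors according to a DAG with fewer than $k$ parents per node, and its covariance matrix has eigenvalues in $[1/\kappa,\kappa]$, then $\mathrm{Err}/n=O_{\kappa,k}\bigl(((\log n)/m)^{c'}\bigr)$, where $c'=1/(64\kappa^2\log(k+2))$.*

A standard information-theoretic argument shows that the condition on the sample size cannot be weakened to $m\ge C\log n$.

**Proposition 11** *For every $C>0$ there is a $c>0$ such that the following holds for all large even $n$ and all $m\le C\log n$. For every estimator $\hat q$ there is a $p\in\mathcal P_2$ for which $\mathrm{KL}(p\,\|\,\hat q)\ge cn$ with probability at least $1/2$.*

As $n$ grows, GES is thus consistent per variable over $\mathcal P_K$, for $K\ge2$, in exactly the regime in which any estimator can be.

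## 7. Conclusion

We have shown that, for Gaussian penalized likelihood with a small enough penalty, greedy search loses at most $\varepsilon\|\Theta\|_1$ against any model $\Theta$, whatever the data and the number of variables. The guarantee complements that of Chickering (2002). His theorem identifies the structure exactly, given a perfect map and unlimited data. Ours controls only the score, and needs neither assumption.

The main open problem is quantitative. We do not know the best possible function $\lambda_0(\varepsilon)$, and the one that we prove is far too small to guide the choice of a sample size. It would also be useful to treat the exact Gaussian marginal likelihood, and to find natural conditions on discrete data that exclude parity and admit a similar theorem.

## Appendix A: Detailed Proof of Theorem 2

We need three lemmas. The first makes the competitor well conditioned, the second approximates its triangular factor, and the third improves the witnesses. We use freely that $\operatorname{abs}(AB)\le\operatorname{abs}(A)\operatorname{abs}(B)$ entrywise, and that the operator norm is monotone on matrices with nonnegative entries.

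**Lemma 12** *Let $\Theta$ be positive definite and let $\varepsilon\in(0,1]$. Let $W_0$ be diagonal with entries $\sum_j|\Theta_{ij}|$, and let $W=(1+\varepsilon)W_0$. Then*

$$\Theta+\varepsilon W_0=W^{1/2}(I-A)W^{1/2},$$

*where $0\preceq A\preceq(1-\varepsilon/2)I$ and $\|\operatorname{abs}(A)\|\le2$.*

**Proof:** The identity holds with $A=W^{-1/2}(W_0-\Theta)W^{-1/2}$. The matrix $W_0-\Theta$ is diagonally dominant with a nonnegative diagonal, so $0\preceq W_0-\Theta\preceq W_0$. Therefore $0\preceq A\preceq(1+\varepsilon)^{-1}I\preceq(1-\varepsilon/2)I$. The symmetric matrix $\operatorname{abs}(A)$ is similar to $W^{-1}\operatorname{abs}(W_0-\Theta)$, whose row sums are at most two. □

**Lemma 13** *Let $C=I-A$, where $0\preceq A\preceq(1-a)I$ with $0<a\le1$, and $\|\operatorname{abs}(A)\|\le L$ with $L\ge2$. For an integer $r\ge1$, let $\tau=(1-a)^r/a^2$. There are lower triangular matrices $B$ and $P$, with rows $b_i$ and $p_i$ and with the same positive diagonal, such that*

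$$B^\top B=C,\qquad\|p_i-b_i\|\le\tau\sqrt a,\qquad\|\operatorname{abs}(P)\|\le2L^r/\sqrt a .$$

**Proof:** Let $e_i$ be the $i$th standard basis vector. Let $\Pi_{<i}$ and $\Pi_{>i}$ be the projections on the coordinates before and after $i$. Define

$$f_i=\sum_{t\ge0}(\Pi_{>i}A)^te_i .$$

This vector vanishes before coordinate $i$ and equals one at $i$. Since $f_i=e_i+\Pi_{>i}Af_i$, the vector $Cf_i$ vanishes after coordinate $i$. Its $i$th entry is therefore $s_i=f_i^\top Cf_i\ge a$. Set

$$b_i=\frac{Cf_i}{\sqrt{s_i}}=\sqrt{s_i}\,e_i-\frac1{\sqrt{s_i}}\sum_{t\ge0}\Pi_{<i}A(\Pi_{>i}A)^te_i .$$

Then $b_i^\top C^{-1}b_i=1$. For $j<i$ we have $b_j^\top C^{-1}b_i=b_j^\top f_i/\sqrt{s_i}=0$, because the supports are disjoint. Hence $BC^{-1}B^\top=I$, which gives $B^\top B=C$. In particular, $s_i\le C_{ii}\le1$.

Define $p_i$ by keeping only the terms with $t<r$ in the last sum. The omitted part has norm at most $(1-a)^r/a^{3/2}=\tau\sqrt a$. Entrywise,

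$$\operatorname{abs}(P)\le a^{-1/2}\sum_{t=0}^r\operatorname{abs}(A)^t,$$

and the right side has norm at most $2L^r/\sqrt a$. □

The regression in the next proof is the square-root lasso of Belloni, Chernozhukov and Wang (2011). The choice of penalty is an energy-increment argument of the kind used in regularity lemmas.

**Lemma 14** *Let $T\ge1$ be an integer, and let $x_i$ and $u_i$ satisfy the hypotheses of Theorem 2 with $\alpha=4^{-T}$. Put $\sigma_i=\langle u_i,x_i\rangle$ and $y_i=x_i\oplus\sqrt\varepsilon\,e_i$. There are unit vectors $z_i$ and numbers $\eta_i\in[0,1]$ such that*

1. *$\langle z_i,y_i\rangle\ge\sqrt{\sigma_i^2+\varepsilon}$ for all $i$;*
2. *$|\langle z_i,y_j\rangle|\le1/T$ and $|\langle z_i,z_j\rangle|\le\eta_j$ for all $j<i$;*
3. *$\sum_j\eta_j\le3n/(T\sqrt\varepsilon)$.*

**Proof:** For $\mu>0$, define

$$h_i(\mu)=\min_\beta\Bigl\{\Bigl\|y_i-\sum_{j<i}\beta_jy_j\Bigr\|+\mu\|\beta\|_1\Bigr\}.$$

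The vector inside the norm has component $\sqrt\varepsilon$ along $e_i$. Thus $\sqrt\varepsilon\le h_i(\mu)\le\sqrt{1+\varepsilon}$, an interval of length at most one. By telescoping, some $\mu\in\{2\alpha,4\alpha,\dots,2^T\alpha\}$ satisfies

$$\sum_i\bigl(h_i(\mu)-h_i(\mu/2)\bigr)\le n/T .$$

Fix this $\mu$, and note that $\alpha\le\mu\le2^{-T}\le1/T$. Let $\beta^{(i)}$ attain $h_i(\mu)$. Using the same coefficients at penalty $\mu/2$ shows that $h_i(\mu/2)\le h_i(\mu)-\mu\|\beta^{(i)}\|_1/2$. Consequently

$$\sum_i\mu\|\beta^{(i)}\|_1\le2n/T. \tag{1}$$

Let $r_i=y_i-\sum_{j<i}\beta^{(i)}_jy_j$ and $z_i=r_i/\|r_i\|$. The norm is differentiable at $r_i\ne0$. The optimality conditions therefore give, for $j<i$,

$$|\langle z_i,y_j\rangle|\le\mu,\qquad\beta^{(i)}_j\langle z_i,y_j\rangle=\mu|\beta^{(i)}_j| .$$

It follows that $\langle z_i,y_i\rangle=\|r_i\|+\mu\|\beta^{(i)}\|_1$.

Now consider $\tilde u_i=(\sigma_iu_i\oplus\sqrt\varepsilon\,e_i)/\sqrt{\sigma_i^2+\varepsilon}$. It has length at most one, and $|\langle\tilde u_i,y_j\rangle|\le\alpha$ for $j<i$. Hence

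$$\sqrt{\sigma_i^2+\varepsilon}=\langle\tilde u_i,y_i\rangle\le\|r_i\|+\alpha\|\beta^{(i)}\|_1\le\langle z_i,y_i\rangle,$$

which is Property 1.

For $j<i$, the vector $r_j$ is a combination of $y_1,\dots,y_j$ and has length at least $\sqrt\varepsilon$. Therefore

$$|\langle z_i,z_j\rangle|\le\eta_j:=\min\bigl\{1,\ \mu(1+\|\beta^{(j)}\|_1)/\sqrt\varepsilon\bigr\}.$$

This completes Property 2. Property 3 follows from (1) and $\mu\le1/T$. □

We can now prove the theorem.

**Proof of Theorem 2:** Let $a=\varepsilon/2$. Let $r$ be the least positive integer for which $\tau=(1-a)^r/a^2\le\varepsilon/7$, and set

$$T=\lceil64^{r+2}/\varepsilon^5\rceil,\qquad\alpha=4^{-T}.$$

Then $r=O(\varepsilon^{-1}\log(2/\varepsilon))$, which gives the stated bound on $\alpha$.

Take $W_0$, $W$ and $A$ from Lemma 12, and let $C=I-A$. Take $B$ and $P$ from Lemma 13 with $L=2$. Let $Y$ and $Z$ be the matrices whose columns are the vectors $y_i$ and $z_i$ of Lemma 14. Expanding the squared Frobenius norm of $YW^{1/2}C^{1/2}-ZPC^{-1/2}$ gives

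$$2\sum_{j\le i}P_{ij}\sqrt{W_{jj}}\,\langle z_i,y_j\rangle\;\le\;\operatorname{tr}\bigl(Y^\top Y(\Theta+\varepsilon W_0)\bigr)+\operatorname{tr}\bigl(ZPC^{-1}P^\top Z^\top\bigr). \tag{2}$$

We bound the three terms in turn.

*The left side.* Let $t_i=P_{ii}\sqrt{W_{ii}(\sigma_i^2+\varepsilon)}$. By Property 1, the terms with $j=i$ contribute at least $\sum_i2t_i\ge\sum_i(2+\log t_i^2)$. Moreover,

$$\prod_iP_{ii}^2W_{ii}=\det C\,\det W=\det(\Theta+\varepsilon W_0)\ge\det\Theta .$$

By Property 2 and $\operatorname{tr}W\le2\|\Theta\|_1$, the terms with $j<i$ have total absolute value at most

$$\frac2T\|\operatorname{abs}(P)\|\sqrt{n\operatorname{tr}W}\le\frac{2^{r+3}}{T\sqrt\varepsilon}\sqrt{n\|\Theta\|_1}\le\varepsilon(n+\|\Theta\|_1).$$

The left side of (2) is therefore at least

$$2n+\log\det\Theta+\sum_i\log(\sigma_i^2+\varepsilon)-\varepsilon(n+\|\Theta\|_1). \tag{3}$$

*The first trace.* Since $Y^\top Y=\Sigma+\varepsilon I$, this term equals

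$$\operatorname{tr}(\Sigma\Theta)+\varepsilon\operatorname{tr}\Theta+\varepsilon(1+\varepsilon)\|\Theta\|_1\;\le\;\operatorname{tr}(\Sigma\Theta)+3\varepsilon\|\Theta\|_1. \tag{4}$$

*The second trace.* Let $Q=\sum_{t=0}^{r-1}A^t+\tau I$. We have $0\preceq\sum_{t\ge r}A^t\preceq\tau I$ and $I\preceq C^{-1}$. Hence

$$C^{-1}\preceq Q\preceq(1+\tau)C^{-1},\qquad\|\operatorname{abs}(Q)\|\le2^r .$$

Put $R=PQP^\top$. The second trace is at most $\sum_{i,j}R_{ij}\langle z_i,z_j\rangle$. Because $\|C^{-1/2}b_i\|=1$ and $\|C^{-1/2}(p_i-b_i)\|\le\tau$, the diagonal entries satisfy $R_{ii}\le(1+\tau)^3\le1+\varepsilon$.

For the other entries, note that $\|\operatorname{abs}(R)\|\le8^{r+1}/\varepsilon$ and $\sum_j\eta_j^2\le\sum_j\eta_j$. Properties 2 and 3 then bound their contribution by

$$2\sum_{j<i}|R_{ij}|\,\eta_j\le2\cdot\frac{8^{r+1}}{\varepsilon}\cdot\sqrt n\cdot\sqrt{\frac{3n}{T\sqrt\varepsilon}}\le\varepsilon n .$$

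So the second trace is at most $(1+2\varepsilon)n$. Substituting this bound, (3) and (4) into (2), we obtain

$$\sum_i\log(\sigma_i^2+\varepsilon)\le\operatorname{tr}(\Sigma\Theta)-\log\det\Theta-n+4\varepsilon\|\Theta\|_1+3\varepsilon n,$$

as required. □

## Appendix B: Proofs of the Faster Rates

Both proofs use one consequence of Lemma 4. Let $\mathcal H$ be $\Lambda$-stable and numbered in topological order, and let $i$ be a node that is not full. Let $w$ be a vector supported on $\{1,\dots,i\}$ with $w_i>0$. Then

$$w_i\sqrt{v_i}-\sqrt\Lambda\sum_{j<i}|w_j|\le\Bigl\langle u_i,\sum_jw_jx_j\Bigr\rangle\le\frac{1+w^\top\Sigma w}2 .$$

Since $\log t^2\le2t-2$ for $t>0$, this yields

$$\log(w_i^2v_i)\le w^\top\Sigma w-1+2\sqrt\Lambda\sum_{j<i}|w_j| . \tag{5}$$

**Proof of Theorem 7:** We have $g(\Theta)\le\operatorname{tr}\Theta\le\kappa n$. The claim is thus trivial unless $\kappa^4\lambda^c<1/e$ and the final score is finite, and we assume both.

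Apply Lemma 13 to $C=\Theta/\kappa$, in a topological order of the DAG $\mathcal H$ that Lemma 3 gives for $\Lambda=\sqrt\lambda$. We use

$$a=\kappa^{-2},\qquad L=k+2,\qquad r=\Bigl\lfloor\frac{\log(1/\lambda)}{8\log L}\Bigr\rfloor .$$

Our assumption gives $r\ge1$ and $\tau\le e\kappa^4\lambda^c<1$. Also $L^r\le\lambda^{-1/8}$.

Apply (5) with $w=\sqrt\kappa\,p_i$. For a full node, the left side is at most $\log\kappa\le\kappa-1$, so (5) holds after adding $\kappa$ to the right side. Summing over $i$ gives

$$g(\mathcal H)+\kappa\lambda|\mathcal H|\ge g(\Theta)-\kappa\operatorname{tr}\bigl(\Sigma(P^\top P-C)\bigr)-2\sqrt\kappa\,\lambda^{1/4}\|P\|_1 .$$

We split $\Sigma$ as $\Sigma_0+(\Sigma-\Sigma_0)$. Using $\|b_i\|\le1$, and $\|X\|_1\le n\|\operatorname{abs}(X)\|$ for any $n\times n$ matrix $X$, we find

$$\begin{aligned}
\kappa\operatorname{tr}\bigl(\Sigma_0(P^\top P-C)\bigr)&=\kappa\sum_i(p_i-b_i)^\top\Sigma_0(p_i+b_i)\le3\kappa\tau n\le3e\kappa^5\lambda^cn,\\
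\kappa\operatorname{tr}\bigl((\Sigma-\Sigma_0)(P^\top P-C)\bigr)&\le\kappa\sqrt\lambda\,(4\kappa^2L^{2r}+k)\,n\le5\kappa^3\lambda^{1/4}n,\\
2\sqrt\kappa\,\lambda^{1/4}\|P\|_1&\le4\kappa^{3/2}\lambda^{1/8}n .
\end{aligned}$$

As $c\le1/8$, these terms total at most $18\kappa^5\lambda^cn$. Lemma 3, with $b=\kappa$ and $V=g(\Theta)-18\kappa^5\lambda^cn\le\kappa n$, loses at most a further $2\kappa^2\sqrt\lambda\,n$. □

**Proof of Proposition 8:** Fix $\mathcal G$, and let $E$ be the sum of $\Sigma_{ij}^2$ over its edges. In $\mathcal G$ we have $v_i\ge\gamma$ and $1-v_i\le\gamma^{-1}\sum_{j\in\mathbf{Pa}_i}\Sigma_{ij}^2$. Hence $g(\mathcal G)\le\sum_i(1-v_i)/v_i\le E/\gamma^2$.

Take $\mathcal H$ from Lemma 3 with $\Lambda=2\lambda$. Apply (5) with $w=e_i-M^{-1}\sum_j\Sigma_{ij}e_j$, where $j$ ranges over the nodes that are adjacent to $i$ in $\mathcal G$ and precede $i$ in the order of $\mathcal H$. Then $w^\top\Sigma w\le1-M^{-1}\sum_j\Sigma_{ij}^2$. Summing over $i$, and using $2\sqrt\Lambda\,|t|\le t^2/2+2\Lambda$, gives

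$$g(\mathcal H)\ge\frac{E-8\lambda|\mathcal G|}{2M}\ge\frac{\gamma^2}{2M}S_{8\lambda/\gamma^2}(\mathcal G).$$

For the maximizing $\mathcal G$ the right side is nonnegative, and Lemma 3 with $b=0$ retains half of it. □

## Appendix C: Proofs for Sampled Data

We use the following fact (Davidson and Szarek, 2001, Theorem II.13). For $s\le m$, all singular values of an $m\times s$ matrix of independent standard normals lie within $\sqrt s+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$.

**Proof of Theorem 9:** Let $\Sigma^*$ be the covariance matrix of $p$. Let $\widehat\Sigma$ be the sample second-moment matrix, and let $\Delta$ be its diagonal part. Apply the fact above to each set of $s=\min(d+1,n)$ variables, after whitening, with $t=2\sqrt{(d+1)\log n}$. By a union bound, with probability at least $1-2n^{-d-1}$,

$$|w^\top(\widehat\Sigma-\Sigma^*)w|\le\delta\,w^\top\Sigma^*w\quad\text{for all }w\text{ with at most }d+1\text{ nonzero entries}. \tag{6}$$

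We work on this event. Taking $w=e_i\pm e_j$ shows that $\|\widehat\Sigma-\Sigma^*\|_{\max}\le\delta$.

On the standardized data, the model $p_\Theta$ has precision matrix $\widetilde\Theta=\Delta^{1/2}\Theta\Delta^{1/2}$, and $\|\widetilde\Theta\|_1\le2\|\Theta\|_1$. With $c_0=\log\det\Delta-\log\det\Sigma^*$, the definitions give the identity

$$g(\widetilde\Theta)+2\,\mathrm{KL}(p\,\|\,p_\Theta)=c_0+\operatorname{tr}\bigl((\Sigma^*-\widehat\Sigma)\Theta\bigr). \tag{7}$$

For any $\Theta$, the trace is at least $-\delta\|\Theta\|_1$.

Now let $\mathcal G$ be any DAG within the limit. On the original scale, its fitted distribution $\hat p_{\mathcal G}$ has precision matrix $\sum_ib_ib_i^\top$, where $b_i^\top\widehat\Sigma b_i=1$. By (6), $b_i^\top\Sigma^*b_i\le1+2\delta$, so for this matrix the trace in (7) is at most $2\delta n$. Subtracting the two instances of (7) gives

$$g(\mathcal G)+2\,\mathrm{KL}(p\,\|\,\hat p_{\mathcal G})\le g(\widetilde\Theta)+2\,\mathrm{KL}(p\,\|\,p_\Theta)+\delta\|\Theta\|_1+2\delta n .$$

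We apply this to $\widehat{\mathcal H}$ and to the highest-scoring DAG. Since $g\ge S_\lambda$ and $\mathrm{KL}\ge0$, we get

$$\mathrm{Err}\le g(\widetilde\Theta)-S_\lambda(\widehat{\mathcal H})+2\,\mathrm{KL}(p\,\|\,p_\Theta)+\delta\|\Theta\|_1+2\delta n. \tag{8}$$

So far we have not used the bound on $\lambda$. With it, Theorem 5 gives $g(\widetilde\Theta)-S_\lambda(\widehat{\mathcal H})\le2\varepsilon\|\Theta\|_1$. □

Marginalization can increase the $\ell_1$ norm of a precision matrix. The next lemma shows that, up to a small error, the increase is bounded.

**Lemma 15** *For every $K$ and every $t\in(0,1]$ there is a $K'$, independent of $n$, such that each $p\in\mathcal P_K$ admits a $\Theta$ with $\|\Theta\|_1\le K'n$ and $2\,\mathrm{KL}(p\,\|\,p_\Theta)\le3tKn$.*

**Proof:** We use the following consequence of the formula for Gaussian divergence. If $q$ is a zero-mean Gaussian with unit variances, and $\Theta_1\preceq\Theta_2\preceq\Theta_1+D$ with $D$ diagonal, then

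$$2\,\mathrm{KL}(q\,\|\,p_{\Theta_2})\le2\,\mathrm{KL}(q\,\|\,p_{\Theta_1})+\operatorname{tr}D .$$

Let $\Omega$ be the joint precision matrix, with observed set $\mathbf O$ and hidden set $\mathbf J$. Apply Lemma 12 to $\Omega$, with $t$ in place of $\varepsilon$. Then $2\,\mathrm{KL}(p_\Omega\,\|\,p_{\Omega+tW_0})\le tKn$, and passing to the marginals on $\mathbf O$ cannot increase the divergence. The marginal of $p_{\Omega+tW_0}$ has precision matrix

$$W_{\mathbf{OO}}^{1/2}\Bigl(I-A_{\mathbf{OO}}-\sum_{s\ge0}A_{\mathbf{OJ}}A_{\mathbf{JJ}}^sA_{\mathbf{JO}}\Bigr)W_{\mathbf{OO}}^{1/2}.$$

Choose $r$ with $(2/t)(1-t/2)^r\le t$, and define $\Theta$ by keeping only the terms with $s<r$. This adds a positive semidefinite matrix bounded by $tW_{\mathbf{OO}}$, whose trace is at most $2tKn$. The divergence bound follows. Finally, $\|\operatorname{abs}(A)\|\le2$ gives $\|\Theta\|_1\le2^{r+2}\operatorname{tr}W\le2^{r+3}Kn$. □

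**Proof of Corollary 10:** We have $\lambda\to0$ and $d\to\infty$, so the probability of (6) tends to one. Once $\lambda\le1$, we have $d+1\le3/\lambda$ and hence $\delta\le\sqrt\lambda/2$.

For the first claim, fix $t$ and then $\varepsilon$. Eventually $\lambda\le\lambda_0(\varepsilon)$, and Theorem 9 and Lemma 15 give

$$\mathrm{Err}/n\le3tK+(2\varepsilon+\delta)K'+2\delta .$$

Here $\delta\to0$, and $t$ and $\varepsilon$ are arbitrary.

For the second claim, take $\Theta=(\Sigma^*)^{-1}$, so that $\|\Theta\|_1\le k\kappa n$. The matrix $\widetilde\Theta$ belongs to the same DAG model and has eigenvalues in $[1/(2\kappa),2\kappa]$. Its inverse $\Sigma_0$ satisfies $\|\Sigma-\Sigma_0\|_{\max}\le2\delta\le\sqrt\lambda$. Apply Theorem 7 with $2\kappa$ in place of $\kappa$, and substitute the result into (8). □

**Proof of Proposition 11:** Let $n=2N$ and $\rho^2=\min\{1/4,1/(12C)\}$, with $\rho>0$. For a permutation $\pi$ of $\{1,\dots,N\}$, let $p_\pi$ consist of independent standard normal pairs $(X_i,Y_{\pi(i)})$ with correlation $\rho$. Its precision matrix has $\ell_1$ norm $n/(1-\rho)\le2n$.

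At most $2^NN^{N/2}$ permutations differ from a given one in fewer than $N/2$ places. For large $N$, we can therefore choose a set $\Pi$ of at least $N^{N/3}$ permutations, any two of which differ in at least $N/2$ places.

Let $T_\pi=\sum_iX_iY_{\pi(i)}$, and let $\pi,\pi'\in\Pi$ be distinct. Under $p_\pi$, the difference $T_\pi-T_{\pi'}$ has mean at least $\rho N/2$. It is a quadratic form of bounded operator norm in $2N$ independent standard normals. Diagonalizing the form and applying Bernstein's inequality, we see that it is nonpositive with probability at most $2e^{-c_1N}$, where $c_1>0$ depends only on $\rho$.

Let $\ell=\lfloor e^{c_1N}/8\rfloor$. By maximizing $T_\pi$, one sample distinguishes any $\ell$ members of $\Pi$ with error at most $1/4$. By Fano's inequality, the mutual information between a uniformly chosen one of these members and the sample is at least $\frac34\log\ell-\log2\ge c_1N/2$, for large $N$. This mutual information is at most the average of $\mathrm{KL}(p_\pi\,\|\,q)$ over the $\ell$ members, for any distribution $q$. So for every $q$, fewer than $\ell$ members of $\Pi$ satisfy $\mathrm{KL}(p_\pi\,\|\,q)<c_1N/2$.

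Suppose that an estimator achieves divergence below $c_1N/2$ with probability greater than $1/2$ under every $p_\pi$. Draw $\pi$ uniformly from $\Pi$. The estimator then yields a list of fewer than $\ell$ permutations that contains $\pi$ with probability greater than $1/2$. By the list form of Fano's inequality, the mutual information between $\pi$ and the data is at least

$$\tfrac12\log(|\Pi|/\ell)-\log2\ge\bigl(\tfrac16-o(1)\bigr)N\log N .$$

But this information is at most $m\,\mathrm{KL}(p_\pi\,\|\,p_I)\le mN\rho^2\le\frac1{12}N\log(2N)$. For large $N$ we have a contradiction, which proves the claim with $c=c_1/4$. □
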